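# Chordal Covariance Functions on Spheres: Sharp Limits for Kriging at Randomized Sites

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covariance functions on a sphere are often obtained by restricting isotropic covariance functions from the surrounding Euclidean space. Guinness and Fuentes (2016) proved that these chordal covariance functions can have any order of mean square differentiability, and they detected no loss in prediction from using them. We determine how large the loss in integrated squared error can be when a mean zero isotropic process is observed without noise at $n$ uniform random sites, with near duplicates removed. On the two-sphere, a random spherical harmonic of degree $\ell$ is determined by $2\ell+1$ observations. Yet for $\ell\ge n^{1/2+\eta}$ with $\eta>0$ fixed, the best chordal Kriging predictor leaves asymptotically a fraction $(1+\kappa n\ell^{-5/3})^{-2}$ of its variance unexplained, where $\kappa=0.715\ldots$. The exponent $5/3$ is the worst possible. Chordal models with $n$ such sites match the true covariance with $m\to\infty$ optimally placed sites, for all processes and up to a vanishing fraction of the variance, if and only if $n/m^{5/3}\to\infty$. For every $\nu>0$ we also construct a Gaussian process, with the mean square differentiability of the Matérn of smoothness $\nu$, whose error has exponent $2\nu$ under the true covariance but $\min\{6\nu/5,\nu+1/3\}$ under the best chordal model, even one chosen after seeing the realization. Analogous results hold in all dimensions $d\ge2$. For nonrandom, well separated sites on the two-sphere we prove a weaker lower bound, with $3/2$ in place of $5/3$ up to a logarithm.

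*Keywords:* Kriging, chordal distance, Bessel functions, random matrices

## 1. Introduction

The accuracy of Kriging is limited by the family from which the covariance function is chosen. For data on the sphere $\mathbb S^d\subset\mathbb R^{d+1}$, the most convenient family consists of the restrictions of continuous isotropic covariance functions on $\mathbb R^{d+1}$ (Yadrenko, 1983). We call these *chordal* covariance functions. The best known is the chordal Matérn, which is proportional to $(\alpha|x-y|)^\nu\mathcal K_\nu(\alpha|x-y|)$.

Gneiting (2013) cautioned that restriction can distort spherical geometry. For instance, a chordal correlation on $\mathbb S^2$ never falls below $-0.218$. Guinness and Fuentes (2016) asked whether such effects matter for interpolation. They proved that restriction preserves mean square differentiability, and on two global datasets they found no practically significant improvement over the chordal Matérn. Jeong and Jun (2015) gave numerical examples favoring great circle models, mainly for prediction far from the data, but expected little difference at locations surrounded by observations. On the theoretical side, Stein (1999) and Kirchner and Bolin (2022) give conditions under which one specified incorrect covariance is asymptotically efficient, and Tuo and Wang (2020) obtain rates under misspecified Matérn smoothness. We know of no earlier result that determines the loss when the entire chordal class is available.

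This paper shows that flexibility in smoothness does not extend to flexibility in prediction, and it measures the shortfall. In Section 2 we prove that, at separated and randomized sites, a chordal covariance cannot give weight to a high spherical harmonic degree without also behaving as though it had a large nugget. In Section 3 we construct chordal covariances that attain the resulting bound. We deduce that restriction can raise the required sample size to the power $(3d-1)/(3d-3)$, and to no higher power. Section 4 gives a process of any prescribed smoothness for which all chordal models converge at a polynomially slower rate than the true one. Section 5 discusses implications and limitations.

Several of our tools are borrowed. The Bessel function formula for the spectrum of a restricted kernel is classical; see Narcowich and Ward (2002). The idea that a diffuse spectral tail acts as a nugget, and the division of the spectrum used in Appendix B, come from work on high-dimensional regression (Bartlett et al., 2020; Mei et al., 2022). We control covariance matrices by decoupling and matrix concentration, as do Vershynin (2012) and Mei et al. (2022). What is new is a sharp lower bound on this nugget that holds for all chordal covariances at once, together with its consequences.

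## 2. A Lower Bound for Chordal Kriging on Spheres

Fix $d\ge2$, put $\lambda=(d-1)/2$, and let $\sigma$ be the uniform probability measure on $\mathbb S^d$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2(\sigma)$ norm of a function or the operator norm of a matrix. Constants $C$ depend only on $d$ and on parameters declared fixed.

Let $Y_{kj}$, $1\le j\le N_k$, be real orthonormal spherical harmonics of degree $k$, where $N_k\asymp(1+k)^{d-1}$. Define $R_k(x,y)=\sum_jY_{kj}(x)Y_{kj}(y)$ and $G_k=R_k/N_k$, so that $|G_k|\le G_k(x,x)=1$. By Schoenberg (1942), the continuous isotropic covariance functions are
$$K=\sum_{k\ge0}c_kR_k,\qquad c_k\ge0,\qquad K(x,x)=\sum_kN_kc_k<\infty .$$
We call the $c_k$ the coefficients of $K$ and set $\|K\|_2^2=\int K(x,y)^2d\sigma(y)=\sum_kN_kc_k^2$.

For a set $\mathcal S$ of degrees, let $D_{\mathcal S}=\sum_{k\in\mathcal S}N_k$ and $K_{\setminus\mathcal S}=\sum_{k\notin\mathcal S}c_kR_k$. Let $f_{\mathcal S}$ be the projection of a function $f$ on those degrees. For a finite set of sites $X$, let $K[X]$ be the covariance matrix, and let $\Phi_{\mathcal S}$ be the $|X|\times D_{\mathcal S}$ matrix of values of the harmonics with degrees in $\mathcal S$. For a single degree we write $f_k$ and $\Phi_k$.

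A *model* is a pair $(K,\tau)$, with nugget $\tau\ge0$, for which $\Sigma=K[X]+\tau I$ is invertible. It predicts $f$ by
$$\widehat f(x)=K(x,X)\Sigma^{-1}f(X).$$
The true process $Z$ has mean zero and covariance $\psi=\sum_kb_kG_k$, and it is independent of the sites. The integrated mean square error is
$$e(\psi;K,\tau,X)=E\big(\|Z-\widehat Z\|^2\mid X\big)=\sum_kb_ke_k,\qquad e_k=\frac1{N_k}\sum_j\|Y_{kj}-\widehat Y_{kj}\|^2. \tag{1}$$
Its infimum over all chordal models is denoted by $e_{\rm ch}(\psi,X)$.

By Schoenberg (1938), the chordal covariances are the mixtures $K=\int\Omega_t\,dF(t)$ over finite measures $F$ on $[0,\infty)$, where $\Omega_t(x,y)=\int e^{it\langle x-y,\omega\rangle}d\sigma(\omega)$. The Funk–Hecke formula gives
$$\Omega_t=\sum_ka_k(t)R_k,\qquad a_k(t)=\big\{\Gamma(\lambda+1)(2/t)^\lambda J_{k+\lambda}(t)\big\}^2 .$$
The usual decay of Bessel functions, followed by integration over $y$, gives
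$$|\Omega_t(x,y)|\le\min\{1,C(t|x-y|)^{-d/2}\},\qquad \|\Omega_t\|_2^2\le Ct^{-d}\log t\quad(t\ge2). \tag{2}$$

The largest $\ell$th coefficient that a chordal correlation function can have is $A_\ell=\max_ta_\ell(t)$. Let $t_\ell$ be a maximizer. Lemma 1 in Appendix A shows that $t_\ell\ge\ell/2$ for large $\ell$, and that
$$A_\ell\sim\kappa_d\,\ell^{-(d-1/3)},\qquad \kappa_d=2^{d-1}\Gamma\!\left(\tfrac{d+1}2\right)^2b_*^2,\qquad b_*=2^{1/3}\max_u\mathrm{Ai}(u)=0.6748\ldots, \tag{3}$$
where Ai is the Airy function. In particular $\kappa_2=0.715\ldots$.

We say that a random design $X$ has *resolution* $r$ if two conditions hold. First, $X$ is a subset of finitely many independent random points whose laws sum to at most $r^{-d}\sigma$. Second, distinct points of $X$ are at chordal distance at least $r$. Note that $|X|\le r^{-d}$.

Our main example is the *thinned uniform design* $X_n$, a hard-core design in the sense of Matérn (1986). Draw $n$ independent uniform points, and delete every point that has another at distance less than $r_n=n^{-1/d}/\log n$. The expected fraction deleted tends to zero, and $X_n$ has resolution $r_n$. For a second example, take any fixed design with separation $3s$, and move each site independently and uniformly within distance $s$. The result has resolution $s/C$.

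**Theorem 1.** *Fix $\eta>0$ and let $\zeta=\eta/(8+8\eta)$. Let $X$ have resolution $r$, with $r$ sufficiently small, and let $\mathcal S$ be a nonrandom set of degrees with $D_{\mathcal S}\le r^{-d}$. With probability at least $1-r$, the following hold for all $\ell\ge r^{-1-\eta}$.*

1. *Every chordal $K$ satisfies $K_{\setminus(\mathcal S\cup\{\ell\})}[X]\succeq(1-\ell^{-\zeta})A_\ell^{-1}c_\ell I$.*
2. *Every $K$ with nonincreasing coefficients satisfies $K_{\setminus(\mathcal S\cup\{\ell\})}[X]\succeq C^{-1}\ell^dc_\ell I$.*

We prove the theorem in Appendix A. The resulting bound on prediction error has the infimum inside the expectation, so it covers every method of fitting the model to the data.

**Corollary 1.** *On the event in Theorem 1, suppose that $|X|\le n$ and that $Z$ has covariance $G_\ell$ with $\ell\ge r^{-1-\eta}$. Then*
$$E\Big(\inf_{\text{chordal }(K,\tau)}\|Z-\widehat Z\|^2\ \Big|\ X\Big)\ge\frac{(1-\ell^{-\zeta})^2}{(1+nA_\ell)^2}.$$

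*Proof.* Let $\rho=(1-\ell^{-\zeta})/A_\ell$ and $\Phi=\Phi_\ell$. Every chordal model has $\Sigma\succeq c_\ell(\Phi\Phi'+\rho I)$, and hence
$$I-c_\ell\Phi'\Sigma^{-1}\Phi\succeq I-\Phi'(\Phi\Phi'+\rho I)^{-1}\Phi=(I+\Phi'\Phi/\rho)^{-1}.$$
Let $f$ be a harmonic of degree $\ell$ with unit coefficient vector $\xi$. By the Cauchy–Schwarz inequality,
$$\|f-\widehat f\|\ge\langle f-\widehat f,f\rangle\ge\xi'(I+\Phi'\Phi/\rho)^{-1}\xi\ge(1+|f(X)|^2/\rho)^{-1}.$$
The infimum is therefore at least $\|Z\|^2(1+U/\rho)^{-2}$, where $U=|Z(X)|^2/\|Z\|^2$. Given $X$, the mean of $U$ under the probability measure $\|Z\|^2dP$ is $|X|\le n$. Jensen's inequality gives the lower bound $(1+n/\rho)^{-2}$, which implies the claim. □

If the nugget is required to satisfy $\tau\ge sK(x,x)$ for some $s>0$, the same proof applies to every design with $\rho=s/A_\ell$, because $c_\ell\le A_\ell K(x,x)$. With neither this requirement nor randomization, we can still prove a polynomial loss, though with a smaller exponent.

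**Theorem 2.** *Let $d=2$ and fix $s>0$. If $X$ is any set of $n\ge2$ sites with separation at least $sn^{-1/2}$, then for all large $\ell$,*
$$e_{\rm ch}(G_\ell,X)\ge1-Cn\ell^{-5/3}-Cn^2\ell^{-3}\log n .$$

This is also proved in Appendix A.

## 3. Construction of Optimal Chordal Covariance Functions

The constructions in this section rest on the following upper bound, proved in Appendix B. A chordal Matérn model may have any variance, range, smoothness and nugget.

**Theorem 3.** *Fix $0<\eta<1/d$. Let $\psi=\sum b_kG_k$ and $K=\int\Omega_t\,dF(t)$ be nonrandom, possibly depending on $n$, with*
$$F([0,\infty))\le1,\qquad F([0,n^{1/d+\eta}])\le n^{-\eta}.$$
*Put $\tau=1-K(x,x)$. Then $\Sigma$ is invertible on $X_n$ with probability tending to one, and*
$$e(\psi;K,\tau,X_n)\le(1+o_P(1))\sum_k\frac{b_k}{(1+nc_k)^2}, \tag{4}$$
$$e_{\rm ch}(\psi,X_n)\le(1+o_P(1))\sum_{k>n^{1/d-\eta}}\frac{b_k}{(1+nc_k)^2}. \tag{5}$$
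*When $F=0$, (5) also holds for the infimum over chordal Matérn models.*

**Example 1:** $K=\Omega_{t_\ell}$, with no nugget.

On $\mathbb S^2$ this is the wave covariance $\sin(t_\ell|x-y|)/(t_\ell|x-y|)$. It attains the lower bound, including the constant.

**Corollary 2.** *Fix $\eta>0$. If $n\to\infty$ and $\ell=\ell_n\ge n^{1/d+\eta}$, then*
$$e_{\rm ch}(G_\ell,X_n)=\frac{1+o_P(1)}{\big(1+\kappa_d\,n\,\ell^{-(d-1/3)}\big)^2},$$
*and the error of Example 1 satisfies the same formula.*

*Proof.* For large $n$ we have $\ell\ge r_n^{-1-\eta}$ and $t_\ell\ge\ell/2$. Combine Corollary 1 with (3) and (4), using a smaller $\eta$ in (4). □

The true covariance recovers this process exactly from $N_\ell\asymp\ell^{d-1}$ sites. To show that no process is substantially worse for chordal models, we superpose wave covariances.

**Example 2:** For a finite set $\mathcal S$ of degrees and $\varepsilon>0$,
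$$K=\sum_{k\in\mathcal S}\frac{\Omega_{t_k}}{\varepsilon nA_k}.$$

Let $e_m^*(\psi)$ be the infimum of the integrated mean square error over all choices of $m$ sites and all linear predictors. The covariance operator of $\psi$ has eigenvalues $b_k/N_k$, with multiplicities $N_k$. A linear predictor from $m$ sites takes values in a fixed space of dimension at most $m$, so
$$e_m^*(\psi)\ge\text{the sum of all but the $m$ largest eigenvalues}. \tag{6}$$

**Theorem 4.** *Let $\gamma=(3d-1)/(3d-3)$, which equals $5/3$ on $\mathbb S^2$, and let $m=m_n\to\infty$.*

1. *If $n/m^\gamma\to\infty$, then every sequence $\psi_n$ of continuous isotropic correlation functions satisfies $e_{\rm ch}(\psi_n,X_n)\le e_m^*(\psi_n)+o_P(1)$.*
2. *If $n/m^\gamma$ is bounded, there is such a sequence with $e_m^*(\psi_n)=0$ for which $e_{\rm ch}(\psi_n,X_n)$ exceeds a positive constant with probability tending to one. If $n/m^\gamma\to0$, this error tends to one in probability.*

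*Proof.* For part 2, take $\psi_n=G_\ell$ with $\ell$ the largest degree such that $N_\ell\le m$. Then $m^\gamma\asymp\ell^{d-1/3}$, and Corollary 2 applies.

For part 1, fix $\varepsilon>0$ and use Example 2 with $\mathcal S=\{k:b_k/N_k>\varepsilon/m\}$. Then $D_{\mathcal S}\le m/\varepsilon$. The $m$ largest eigenvalues sum to at most $\sum_{k\in\mathcal S}b_k+\varepsilon$, so (6) gives $\sum_{k\notin\mathcal S}b_k\le e_m^*(\psi_n)+\varepsilon$.

By (3), $A_k^{-1}\le CN_k^\gamma$. The mixing measure $F$ therefore has total mass at most $CD_{\mathcal S}^\gamma/n$, which tends to zero. We also have $A_k^{-1}\le CN_k(1+k)^{2/3}$ and, eventually, $m\le n^{1-2/(3d-1)}$. Since $t_k\ge k/2$ for large $k$,
$$F([0,n^{1/d+\eta}])\le C\frac mn\,n^{2/(3d)+2\eta/3}\le Cn^{-2/(3d-1)+2/(3d)+2\eta/3}\le n^{-\eta}$$
when $\eta$ is small and $n$ is large. Thus (4) applies. As $nc_k\ge1/\varepsilon$ on $\mathcal S$, the error is at most $e_m^*(\psi_n)+\varepsilon+\varepsilon^2+o_P(1)$. Since $\varepsilon$ is arbitrary, part 1 follows. □

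## 4. Application to Processes of Prescribed Smoothness

The process in Corollary 2 changes with $n$. We now exhibit a loss for a single process.

**Example 3:** For fixed $\nu>0$,
$$\psi_\nu=\sum_{\ell\in\mathcal L}\ell^{-2\nu}G_\ell,\qquad\mathcal L=\{2^j+j:j\ge1\}.$$

Since $\mathcal L$ contains infinitely many degrees of each parity, $\psi_\nu$ is strictly positive definite (Chen et al., 2003). As a function of great circle distance, $G_\ell$ is the characteristic function of a distribution on $\{-\ell,\dots,\ell\}$ with variance $\ell(\ell+d-1)/d$. The $2p$th moment of this distribution thus lies between $(\ell^2/d)^p$ and $\ell^{2p}$. By Theorem 1 of Guinness and Fuentes (2016), $p$ mean square derivatives exist exactly when the Fourier coefficients of the covariance have a finite $2p$th moment. For $\psi_\nu$ this means $p<\nu$, just as for the Matérn.

| Predictor | Exponent on $\mathbb S^d$ | Exponent on $\mathbb S^2$ |
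|---|---|---|
| True covariance | $\beta_0=\frac{2\nu}{d-1}$ | $2\nu$ |
| Best chordal model | $\beta_1=\min\big\{\frac{6\nu}{3d-1},\frac{6\nu+2}{3d}\big\}$ | $\min\{6\nu/5,\ \nu+1/3\}$ |
| Best chordal Matérn model | $\beta_2=\frac{2\nu}d$ | $\nu$ |

Table 1: Exponents of the integrated squared error for Example 3.

**Theorem 5.** *Let $Z$ be Gaussian with covariance $\psi_\nu$, observed on $X_n$. For each row of Table 1, $\|Z-\widehat Z\|^2=n^{-\beta_i+o_P(1)}$. In the last two rows, the left side denotes the infimum over the indicated models, taken separately for each realization of $Z$.*

*Proof.* Fix a small $\eta>0$ and put $\mathcal S=\mathcal L\cap[0,n^{1/(d-1)-\eta}]$. Then
$$D_{\mathcal S}\le Cn^{1-\eta},\qquad\sum_{k\notin\mathcal S}b_k\le Cn^{-\beta_0+2\nu\eta}. \tag{7}$$
It suffices to prove each bound up to a factor $n^{O(\eta)}$, with probability tending to one.

*Upper bounds.* By Markov's inequality, we need only bound (1). Apply Lemmas 3 and 4 of Appendix B with $\mathcal T=\mathcal S$, $K=s\sum_{k\in\mathcal S}R_k$ and $\tau=1$, and let $s\to\infty$. The limiting error is at most $(1+o_P(1))\sum_{k\notin\mathcal S}b_k$. Kriging with the true covariance does at least as well, which gives $\beta_0$. Theorem 3 with $F=0$ gives $\beta_2$.

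Next let $F$ put mass $n^{-2\eta}$ at $t_\ell$ for each $\ell\in\mathcal L$ with $\ell\le n$. By (3) and (5),
$$e_{\rm ch}(\psi_\nu,X_n)\le Cn^{4\eta}\sum_{\ell\in\mathcal L,\ \ell>n^{1/d-\eta}}\ell^{-2\nu}\min\{1,\ell^{2d-2/3}n^{-2}\}.$$
The summand is a power of $\ell$ on each side of $n^{3/(3d-1)}$. The sum is therefore at most $C\log n$ times the larger of the summand's values at that point and at $n^{1/d-\eta}$. This gives $\beta_1$.

*Lower bound for the true covariance.* Let $Q=\|Z-\widehat Z\|^2$ and condition on the sites. Choose $\ell\in\mathcal L$ with $2n\le N_\ell\le Cn$. By (6), $EQ\ge b_\ell/2\ge n^{-\beta_0}/C$. A nonnegative quadratic form in centered Gaussian variables satisfies $Ee^{-sQ}\le(1+2sEQ)^{-1/2}$ for $s>0$. Hence $P(Q\le\varepsilon EQ)\le2\sqrt\varepsilon$, as required.

*Lower bounds for chordal models.* The Matérn is a scale mixture of the functions $e^{-s|x-y|^2/2}$. Their coefficients are proportional to $I_{k+\lambda}(s)$ and so decrease in $k$ (DLMF, §10.37). Let $\ell\in\mathcal S$ with $\ell\ge n^{1/d+\eta}$. By Lemma 3 and Theorem 1, with probability tending to one,
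$$\|\Phi_{\mathcal S}\|^2\le2n,\qquad K_{\setminus\mathcal S}[X_n]\succeq\rho c_\ell I.$$
Here $\rho=1/(2A_\ell)$ serves for all chordal $K$, and $\rho=\ell^d/C$ serves for all chordal Matérn $K$.

Put $v=\Sigma^{-1}Z(X_n)$ and $g=Z(X_n)-Z_{\mathcal S}(X_n)$. The Kriging equations can be written as
$$(K_{\setminus\mathcal S}[X_n]+\tau I)v=(Z-\widehat Z)_{\mathcal S}(X_n)+g,$$
so $\rho c_\ell|v|\le\sqrt{2n}\,\|Z-\widehat Z\|+|g|$. Also
$$\|Z_\ell\|-\|Z-\widehat Z\|\le\|(\widehat Z)_\ell\|=c_\ell|\Phi_\ell'v|\le\sqrt{2n}\,c_\ell|v|.$$
Combining these inequalities gives, for all the models simultaneously,
$$\|Z-\widehat Z\|\ge\frac{\|Z_\ell\|}{1+2n/\rho}-\frac{|g|}{\sqrt{2n}}. \tag{8}$$

Now $\ell^{2\nu}\|Z_\ell\|^2$ has the distribution of $\chi^2_{N_\ell}/N_\ell$ and tends to one in probability. For chordal models, the square of the first term on the right of (8) has order $n^{-6\nu/(3d-1)}$ when $\ell\asymp n^{3/(3d-1)}$. It is $n^{-(6\nu+2)/(3d)+O(\eta)}$ when $\ell\asymp n^{1/d+\eta}$. We take the better of these two choices. For Matérn models, the second choice gives $n^{-\beta_2+O(\eta)}$.

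Finally, (7) gives $|g|^2/n=O_P(n^{-\beta_0+2\nu\eta})$. This is negligible for small $\eta$, since $\beta_0>\beta_1>\beta_2$. □

## 5. Discussion

Restriction from Euclidean space preserves differentiability, but it can cost a power of the sample size in interpolation. At thinned uniform sites, enlarging the parametric family or improving the estimation method cannot remove this cost as long as the covariance remains chordal. The exponent comes from the peak of a Bessel function near its turning point. A chordal spectrum can rise above its level at lower degrees by a factor of order $\ell^{1/3}$, and the lower degrees then act as a nugget.

These results do not contradict the data analysis of Guinness and Fuentes (2016), since our examples concentrate their variance on a few degrees. They also give some support to the recommendation made there. Suppose that $\sum_{k>L}b_k=L^{-2\nu+o(1)}$. Corollary 1 and (1) give $e_{\rm ch}(\psi,X_n)\ge n^{-2\nu/d-2/(3d)+o_P(1)}$, while Theorem 3 shows that the chordal Matérn achieves $n^{-2\nu/d+o_P(1)}$ or better. On $\mathbb S^2$, no chordal model then improves on the best Matérn by more than a factor $n^{1/3+o_P(1)}$, and Example 3 attains this factor when $\nu\ge5/3$. Larger gains require covariances that are not restrictions.

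The sharp lower bounds need separated, randomized sites. We do not know whether the exponent $3/2$ in Theorem 2 can be raised to $5/3$. For arbitrarily clustered sites with arbitrarily small nuggets, we have proved no lower bound beyond (6).

## Appendix A. Proofs of Theorems 1 and 2

We use two lemmas, which are proved in Appendix C.

**Lemma 1.** *(i) If $t\le k\le\ell$, then $a_k(t)\ge a_\ell(t)$. (ii) Relation (3) holds, and $t_\ell\ge\ell/2$ for large $\ell$. (iii) $|\sum_{k\le L}R_k(x,y)|\le2N_L/|x-y|$.*

**Lemma 2.** *Let $X$ have resolution $r<1$, and let $0<\delta\le1$. Let $H$ be an isotropic covariance with variance $h\le1$ and coefficients at most $\delta^2r^d$. Suppose that $|H(x,y)|\le\delta$ for $|x-y|\ge r$. Then*
$$P\big(\|H[X]-hI\|>C\delta^{1/2}\big)\le19r^{-d}\exp(-\delta^{-1/2}/8).$$

Let $\mathcal B=\{k:\ell/2\le k<\ell\}$ and $B=D_{\mathcal B}^{-1}\sum_{k\in\mathcal B}R_k$. By Lemma 1, for large $\ell$,
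$$D_{\mathcal B}\asymp\ell^d,\qquad D_{\mathcal B}\ge A_\ell^{-1},\qquad|B(x,y)|\le\frac C{\ell|x-y|}. \tag{9}$$

*Proof of Theorem 1.* Take $\ell\ge r^{-1-\eta}$ and put
$$\delta=\ell^{-4\zeta},\qquad q=\delta^2r^d,\qquad\mathcal U=\mathcal S\cup\{\ell\},\qquad W_t=(\Omega_t)_{\setminus\mathcal U}[X].$$
Then $r\ell\ge\delta^{-2}$ and $\delta\ge\ell^{-1/2}$. Both $|X|$ and $D_{\mathcal U}$ are at most $C\ell^d$. Note that deleting degrees from a covariance changes its values by at most the variance deleted. We consider three ranges of $t$.

*The range $\ell/2\le t\le\ell^5$.* Form $H_t$ from $\Omega_t$ by deleting the degrees in $\mathcal U$ and those with $a_k(t)>q$. By (2) and (3), the variance deleted is at most
$$\frac{\|\Omega_t\|_2^2}q+qD_{\mathcal S}+N_\ell A_\ell\le C\delta^2\log\ell+\delta^2+C\ell^{-2/3}\le\frac\delta2.$$
For $|x-y|\ge r$ we have $|\Omega_t(x,y)|\le C\delta^2\le\delta/2$. Lemma 2 therefore applies to $H_t$. Outside its exceptional event,
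$$W_t\succeq H_t[X]\succeq(1-C\ell^{-2\zeta})I.$$

Apply this on a net of mesh $\ell^{-2d-1}$. We have $|\partial_t\Omega_t|\le2$, and $|a_k'(t)|\le2$ because $a_k(t)=\int\Omega_t(x,y)G_k(x,y)\,d\sigma(y)$. Thus $\|W_t-W_s\|\le C\ell^{2d}|t-s|$. It follows that $W_t\succeq(1-\ell^{-\zeta})I$ throughout the range.

*The range $t>\ell^5$.* By the Cauchy–Schwarz inequality, the variance in the degrees $\mathcal U$ is at most $D_{\mathcal U}^{1/2}\|\Omega_t\|_2$. By (2), every entry of $W_t-I$ is $O(\ell^{-2d}\log\ell)$. Hence again $W_t\succeq(1-\ell^{-\zeta})I$.

*The range $t<\ell/2$.* The coefficients of $B$ are at most $C\ell^{-d}\le q$. Deleting $\mathcal S$ removes variance at most $C(r\ell)^{-d}\le\delta/2$. By (9), Lemma 2 applies to $B_{\setminus\mathcal S}$, and outside its exceptional event,
$$\sum_{k\in\mathcal B\setminus\mathcal S}R_k[X]\succeq(1-\ell^{-\zeta})D_{\mathcal B}I.$$
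This proves part 2. With Lemma 1(i), it also gives $W_t\succeq(1-\ell^{-\zeta})D_{\mathcal B}\,a_\ell(t)I$ for all $t<\ell/2$.

In all three ranges, $W_t\succeq(1-\ell^{-\zeta})A_\ell^{-1}a_\ell(t)I$. Integrating against $F$ proves part 1. The exceptional events have total probability at most
$$\sum_{\ell\ge r^{-1-\eta}}C\ell^{3d+6}\exp(-\ell^{2\zeta}/8),$$
which is less than $r$ for small $r$. □

*Proof of Theorem 2.* If $c_\ell=0$, then $e_\ell\ge1$. Otherwise define
$$M=D_{\mathcal B}B\int_{t<\ell/2}a_\ell(t)\,dF(t)+\int_{t\ge\ell/2}\Omega_t\,dF(t),\qquad\mu=M(x,x).$$
By Lemma 1(i), (2) and (9),
$$\Sigma\succeq M[X],\qquad\mu\ge c_\ell/A_\ell,\qquad|M(x,y)|\le\frac{C\mu}{\ell|x-y|}.$$
The $j$th nearest neighbor of any site is at distance at least $\sqrt{j/n}/C$. The squared Frobenius norm of $M[X]/\mu-I$ is therefore at most $Cn^2\ell^{-2}\log n$. So the number $p$ of eigenvalues of $M[X]$ below $\mu/2$ is also at most $Cn^2\ell^{-2}\log n$.

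Add to $\Sigma$ the projection on the corresponding eigenvectors, multiplied by $\mu$. The result $\Sigma_1$ satisfies $\Sigma_1\succeq\mu I/2$. The matrix $c_\ell\Phi_\ell'(\Sigma^{-1}-\Sigma_1^{-1})\Phi_\ell$ has rank at most $p$. Its eigenvalues are at most one, since $\Sigma\succeq c_\ell\Phi_\ell\Phi_\ell'$. Consequently
$$\sum_j\langle Y_{\ell j},\widehat Y_{\ell j}\rangle=c_\ell\operatorname{tr}(\Phi_\ell'\Sigma^{-1}\Phi_\ell)\le p+2nN_\ell A_\ell .$$
Expanding the squares in (1) gives $e_\ell\ge1-2p/N_\ell-4nA_\ell$. □

## Appendix B. Proof of Theorem 3

For a finite set $\mathcal T$ of degrees, write $\Phi=\Phi_{\mathcal T}$ and $u_k=\|\Phi'\Phi_k\|_F^2/(n^2N_k)$, where $\|\cdot\|_F$ is the Frobenius norm. The next two lemmas are proved in Appendix C.

**Lemma 3.** *Let $\mathcal T=\mathcal T_n$ be nonrandom, with $D_{\mathcal T}\log D_{\mathcal T}=o(n)$. For the design $X_n$,*
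$$E\|n^{-1}\Phi'\Phi-I\|\to0,\qquad\sup_{k\notin\mathcal T}Eu_k\to0.$$

**Lemma 4.** *Let $|X|\le n$, $0<\varepsilon\le1/6$ and $V=K_{\setminus\mathcal T}[X]+\tau I$. Suppose that $\|V-I\|\le\varepsilon$, that $\|n^{-1}\Phi'\Phi-I\|\le\varepsilon$, and that $nc_k\le\varepsilon$ for $k\notin\mathcal T$. Then $\Sigma$ is invertible, and*
$$e_k\le\frac{1+C\varepsilon}{(1+nc_k)^2}\quad(k\in\mathcal T),\qquad e_k\le\big(1+C\sqrt{\varepsilon+u_k}\big)^2\quad(k\notin\mathcal T).$$

*Proof of Theorem 3.* In this proof put
$$\zeta=\eta/3,\qquad q=n^{-1-\zeta},\qquad L=\lfloor n^{1/d-\eta}\rfloor,\qquad\mathcal T=\{k:c_k>q\}\cup\{0,\dots,L\}.$$
Split $K=K^-+K^+$, where $K^-$ comes from $t\le n^{1/d+\eta}$. Then $K^-(x,x)\le n^{-\eta}$, and (2) gives $\|K^+\|_2^2\le Cn^{-1-\eta}$.

If $c_k>q$, then $c_k\le2c_k^-+4(c_k^+)^2/q$, because one of $c_k^-$ and $c_k^+$ is at least $c_k/2$. Summing over these degrees and adding those up to $L$ gives
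$$\sum_{k\in\mathcal T}N_kc_k\le Cn^{-2\zeta},\qquad D_{\mathcal T}\le Cn^{1-\zeta}.$$
By (2) it follows that, for $|x-y|\ge r_n$,
$$|K_{\setminus\mathcal T}(x,y)|\le n^{-\eta}+C(n^\eta/\log n)^{-d/2}+Cn^{-2\zeta}.$$
Thus Lemma 2 applies to $K_{\setminus\mathcal T}$ with $\delta=n^{-\zeta/3}$. Since $K_{\setminus\mathcal T}(x,x)+\tau\to1$, we obtain $\|V-I\|=o_P(1)$.

By Lemma 3, the hypotheses of Lemma 4 hold with probability tending to one for some nonrandom $\varepsilon_n\to0$. The averages of $u_k$ and $\sqrt{u_k}$ over $k\notin\mathcal T$, with weights proportional to $b_k$, tend to zero in mean. Since $nc_k\le n^{-\zeta}$ for these $k$, (4) follows.

For (5), add to $K$ the chordal covariance
$$s^{-L-1/2}e^{-s|x-y|^2/2}=s^{-L-1/2}e^{-s}\sum_{j\ge0}\frac{s^j\langle x,y\rangle^j}{j!},$$
and let $s\downarrow0$ with $n$ and the sites fixed. The function $\langle x,y\rangle^j$ is a nonnegative combination of $R_0,\dots,R_j$ with positive weight on $R_j$. Hence the coefficients of degree at most $L$ tend to infinity, while the variance added in higher degrees tends to zero. Lemma 4 applies with $2\varepsilon_n$ for small $s$. The terms with $k\le L$ vanish in the limit, which proves (5).

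The added covariance is a uniform limit of chordal Matérn covariances with smoothness tending to infinity. When $\tau=1$, the error is continuous under uniform limits of $K$. This proves the last assertion. □

## Appendix C. Proofs of Lemmas

*Proof of Lemma 1.* (i) For $0<t\le\mu+1$, both $J_{\mu+1}(t)$ and $J_{\mu+1}'(t)$ are nonnegative (DLMF, §10.21). Therefore
$$J_\mu(t)=\frac{\mu+1}tJ_{\mu+1}(t)+J_{\mu+1}'(t)\ge J_{\mu+1}(t)\ge0.$$
Iterate this inequality, and use continuity at $t=0$.

(ii) Let $\mu=\ell+\lambda$. For fixed $u$ we have $\mu^{1/3}J_\mu(\mu+u\mu^{1/3})\to2^{1/3}\mathrm{Ai}(-2^{1/3}u)$ (DLMF, §10.19). This gives the lower bound in (3). Landau (2000) proved that $|J_\mu(t)|\le b_*\mu^{-1/3}$ for all $t,\mu>0$. Hence
$$a_\ell(t)\le(1-\varepsilon)^{-2\lambda}\kappa_d\,\mu^{-(d-1/3)}\qquad\text{for }t\ge(1-\varepsilon)\mu .$$

For $0<z\le1$ we have $|J_\mu(\mu z)|\le w(z)^\mu$, where $w(z)=ze^{\sqrt{1-z^2}}/(1+\sqrt{1-z^2})$ (DLMF, §10.14). The function $w$ increases strictly to $w(1)=1$, and $w(z)\le ez$. Thus $a_\ell(t)\le Cw(1-\varepsilon)^{2\ell}$ for $t\le(1-\varepsilon)\mu$. This is exponentially small, and both assertions follow.

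(iii) Let $\theta$ be the great circle distance. The Christoffel–Darboux formula reads
$$(1-\cos\theta)\sum_{k\le L}R_k=N_L\frac{L+2\lambda}{2L+2\lambda}(G_L-G_{L+1}).$$
Laplace's integral (DLMF, §18.10) gives $G_k=E(\cos\theta+iU\sin\theta)^k$, where $U\in[-1,1]$ has a law that does not depend on $k$. Hence $|G_L-G_{L+1}|\le|1-e^{i\theta}|=|x-y|$. Finally, $1-\cos\theta=|x-y|^2/2$. □

For Lemmas 2 and 3 we need the matrix Chernoff inequality (Tropp, 2015, Lemmas 3.5.1 and 5.4.1, Theorem 5.1.1). Let $W$ be a sum of independent $D\times D$ matrices, each lying between $0$ and $bI$. Then
$$E\operatorname{tr}e^{W/b}\le\operatorname{tr}e^{(e-1)EW/b}, \tag{10}$$
and for $s>0$,
$$\begin{aligned}E\lambda_{\max}(W)&\le\frac{e^s-1}s\lambda_{\max}(EW)+\frac bs\log D,\\ E\lambda_{\min}(W)&\ge\frac{1-e^{-s}}s\lambda_{\min}(EW)-\frac bs\log D.\end{aligned} \tag{11}$$

Suppose that $W=\sum w_iw_i'$ for at most $\Lambda$ independent vectors of norm at most one, where $\Lambda\ge1$, and that $EW\preceq I$. Subtracting $D$ from both sides of (10) gives $Ee^{\|W\|}-1\le5\operatorname{tr}EW\le5\Lambda$. Hence
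$$P(\|W\|>u)\le6\Lambda e^{-u}. \tag{12}$$
This bound does not involve $D$, so it extends to separable Hilbert spaces by finite-dimensional projection.

*Proof of Lemma 2.* Let $\Lambda=r^{-d}$. We have $\|H\|_2^2\le\delta^2/\Lambda$, and the integral operator of $H$ has norm at most $\delta^2/\Lambda$. By the Schur test, the operator with kernel $H\mathbf 1_{|x-y|<r}$ has norm at most $Cr^{d/2}\|H\|_2\le C\delta/\Lambda$. So for a suitable $C$, the kernel $g=H\mathbf 1_{|x-y|\ge r}/(C\delta)$ and its operator $T$ satisfy
$$|g|\le1,\qquad\Lambda\int g(x,y)^2d\sigma(y)\le1,\qquad\Lambda\|T\|\le1.$$

Let $x_i$ be the independent points from which $X$ is selected, and let $A=(g(x_i,x_j))$, which has zero diagonal. The matrix $H[X]-hI$ is a principal submatrix of $C\delta A$. By Markov's inequality, it suffices to prove that $Ee^{\|A\|/8}\le19\Lambda$.

For a set $S$ of indices, let $A_S$ retain only the entries with $i\in S$ and $j\notin S$. Fix $u>0$. We bound three events.

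First, given $x_i$, the squared norm of row $i$ of $A_S$ is a sum of independent variables in $[0,1]$ with total mean at most one. Its exponential moment is at most $e^{e-1}<6$. So some row has squared norm above $u$ with probability at most $6\Lambda e^{-u}$.

Second, the functions $\sqrt\Lambda\,g(\cdot,x_j)$, $j\notin S$, have norm at most one in $L^2(\sigma)$. Their second moment operators sum to at most $\Lambda^2T^2\preceq I$. By (12), their Gram matrix $\Gamma$ satisfies $P(\|\Gamma\|>u)\le6\Lambda e^{-u}$.

Third, condition on values of $(x_j)_{j\notin S}$ for which $\|\Gamma\|\le u$. Divide each row of $A_S$ by $\sqrt u$, and replace it by zero if its norm then exceeds one. The resulting vectors are independent, and their second moments sum to at most $\Gamma/u\preceq I$. By (12), the sum of their outer products has norm above $u$ with probability at most $6\Lambda e^{-u}$.

Outside these three events, $\|A_S\|^2\le u^2$. Thus $P(\|A_S\|>u)\le18\Lambda e^{-u}$, and integration gives $Ee^{\|A_S\|/2}\le19\Lambda$. The matrix $A$ is four times the average of $A_S$ over all subsets $S$, so convexity completes the proof. □

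*Proof of Lemma 3.* Let $D=D_{\mathcal T}$, and let $\phi(x)\in\mathbb R^D$ list the harmonics with degrees in $\mathcal T$. Then $|\phi|^2=D$ and $\int\phi\phi'd\sigma=I$. Write $\Phi'\Phi=W-W_0$, where $W$ sums $\phi(x_i)\phi(x_i)'$ over all $n$ points and $W_0$ sums over the deleted points. Since $\operatorname{tr}W=nD$, (11) with $s\to0$ slowly gives
$$E\|W-nI\|\le E\{\lambda_{\max}(W)-\lambda_{\min}(W)\}=o(n).$$

For a set $S$ of indices, let $W_S$ sum over those $i\in S$ for which some $j\notin S$ has $|x_i-x_j|<r_n$. Each deleted point is counted for at least a quarter of all sets $S$. Hence $W_0$ is at most four times the average of $W_S$.

Let $p=o(1/n)$ be the measure of a cap of chordal radius $r_n$, and let $Q(y)=\int_{|x-y|<r_n}\phi\phi'd\sigma(x)$. Then $0\preceq Q\preceq pDI$ and $EQ(x_j)=pI$. Apply (11) with $s=1$, first to $W_S$ conditionally on $(x_j)_{j\notin S}$, and then to $\sum Q(x_j)$:
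$$E\|W_S\|\le2nE\Big\|\sum_{j\notin S}Q(x_j)\Big\|+D\log D\le2np(2n+D\log D)+D\log D=o(n).$$
Thus $E\|W_0\|=o(n)$, which proves the first claim.

For $k\notin\mathcal T$, the version of $\Phi'\Phi_k$ that uses all $n$ points is a sum of independent mean zero matrices. Its expected squared Frobenius norm is $nDN_k$. The contribution of the deleted points has squared Frobenius norm at most $\|W_0\|nN_k$. Therefore $Eu_k\le2(D+E\|W_0\|)/n\to0$. □

*Proof of Lemma 4.* Let $\Delta$ be diagonal, with entries $c_k$ repeated $N_k$ times for $k\in\mathcal T$. Then $\Sigma=\Phi\Delta\Phi'+V$ is invertible. Put $W=\Phi'V^{-1}\Phi$. The hypotheses give $\|W/n-I\|\le3\varepsilon$, and therefore
$$I+\Delta W=(I+n\Delta)(I+\Theta)\qquad\text{with }\|\Theta\|\le3\varepsilon. \tag{13}$$

For data $y$, let $v=\Sigma^{-1}y$. The predictor has coefficient vector $\widehat\xi=\Delta\Phi'v$ on $\mathcal T$. Since $Vv=y-\Phi\widehat\xi$,
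$$(I+\Delta W)\widehat\xi=\Delta\Phi'V^{-1}y. \tag{14}$$
The part of the predictor outside $\mathcal T$ has squared norm
$$\sum_{k\notin\mathcal T}c_k^2|\Phi_k'v|^2\le\frac\varepsilon n\,v'Vv. \tag{15}$$

Suppose that $y=\Phi\xi$ comes from a unit harmonic of degree $k\in\mathcal T$. Then $(I+\Delta W)(\xi-\widehat\xi)=\xi$, so (13) gives
$$|\xi-\widehat\xi|\le(1-3\varepsilon)^{-1}(1+nc_k)^{-1}.$$
Moreover $v'Vv=(\xi-\widehat\xi)'W(\xi-\widehat\xi)\le2n|\xi-\widehat\xi|^2$. Together with (15), this proves the first bound.

For general $y$, (13) and (14) give
$$|\widehat\xi|\le Cn^{-1}|\Phi'y|+C\varepsilon n^{-1/2}|y|,$$
while $v'Vv\le y'\Sigma^{-1}y\le2|y|^2$. Take $y=Y_{kj}(X)$ and average over $j$. The average of $|y|^2$ is $|X|\le n$, so $N_k^{-1}\sum_j\|\widehat Y_{kj}\|^2\le C(u_k+\varepsilon)$. The triangle inequality gives the second bound. □

## References

Bartlett, P.L., Long, P.M., Lugosi, G., Tsigler, A., 2020. Benign overfitting in linear regression. Proceedings of the National Academy of Sciences 117, 30063–30070.

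Chen, D., Menegatto, V.A., Sun, X., 2003. A necessary and sufficient condition for strictly positive definite functions on spheres. Proceedings of the American Mathematical Society 131, 2733–2740.

DLMF. NIST Digital Library of Mathematical Functions. https://dlmf.nist.gov/.

Gneiting, T., 2013. Strictly and non-strictly positive definite functions on spheres. Bernoulli 19, 1327–1349.

Guinness, J., Fuentes, M., 2016. Isotropic covariance functions on spheres: some properties and modeling considerations. Journal of Multivariate Analysis 143, 143–152.

Jeong, J., Jun, M., 2015. Covariance models on the surface of a sphere: when does it matter? Stat 4, 167–182.

Kirchner, K., Bolin, D., 2022. Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. Annals of Statistics 50, 1038–1065.

Landau, L.J., 2000. Bessel functions: monotonicity and bounds. Journal of the London Mathematical Society 61, 197–215.

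Matérn, B., 1986. Spatial Variation. 2 ed., Springer.

Mei, S., Misiakiewicz, T., Montanari, A., 2022. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. Applied and Computational Harmonic Analysis 59, 3–84.

Narcowich, F.J., Ward, J.D., 2002. Scattered data interpolation on spheres: error estimates and locally supported basis functions. SIAM Journal on Mathematical Analysis 33, 1393–1410.

Schoenberg, I.J., 1938. Metric spaces and completely monotone functions. Annals of Mathematics 39, 811–841.

Schoenberg, I.J., 1942. Positive definite functions on spheres. Duke Mathematical Journal 9, 96–108.

Stein, M.L., 1999. Interpolation of Spatial Data: Some Theory for Kriging. Springer.

Tropp, J.A., 2015. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning 8, 1–230.

Tuo, R., Wang, W., 2020. Kriging prediction with isotropic Matérn correlations: robustness and experimental designs. Journal of Machine Learning Research 21. arXiv:1911.05570.

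Vershynin, R., 2012. Introduction to the non-asymptotic analysis of random matrices, in: Compressed Sensing: Theory and Applications. Cambridge University Press, pp. 210–268.

Yadrenko, M.I., 1983. Spectral Theory of Random Fields. Optimization Software.
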